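\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\fX}{\mathfrak X}
\newcommand{\fA}{\mathfrak A}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}{\mathsf t}
\DeclareMathOperator{\dist}{dist}

\title{Discrete-Time Mean Field Type Games: Stationary Equilibria\\ from Noise-Free Signals and Strict Threats}
\author{Claude}
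\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lambrecht and Lauri\`ere proved that a discounted mean field type game has a stationary Nash equilibrium if the transition law of the mean fields has a density and a continuity condition in the sense of Young measures holds. We reach the same conclusion without either condition. We assume instead that the data are continuous on compact spaces, that each team steers a statistic of its next mean field which the common noise leaves intact, that the remaining randomness has finite rank or is regular and independent across teams, and that the teams can be strictly threatened. The threat condition is explicit and holds for an open dense set of costs. Without it, stationary $\epsilon$-equilibria still exist for all $\epsilon>0$, but exact equilibria may not. The result applies to models with simultaneous moves and with degenerate common noise or none. Our assumptions exclude a density, so the theorem extends existence to a new class of games and does not contain the earlier one.
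\end{abstract}

\section{Introduction}

Fleets of vehicles, rival crowds and competing networks of producers are made of many agents who cooperate inside a group and compete with other groups. Mean field games \cite{HMC,LasryLions} describe large populations of selfish agents, and mean field control describes a single cooperative population. Mean Field Type Games (MFTGs) \cite{DTT} cover the intermediate case of finitely many large teams, each directed by a central player.

Lambrecht and Lauri\`ere \cite{LL} built a probabilistic framework for discrete-time discounted MFTGs with common noise. Extending the approach of \cite{CLT}, they showed that an MFTG is equivalent to a Mean Field Markov Game (MFMG), whose state is the profile of mean fields. Their main theorem, which rests on \cite{DPR}, provides a stationary Nash equilibrium under two structural conditions. First, all transition laws of the MFMG have densities with respect to one measure. Second, costs and transitions are continuous for the Young measure topology on policies. They verify the second condition for additive models, in which one team acts at a time.

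The first condition fails in many basic models. Without common noise, as in \cite{SSL}, the next mean field is a deterministic function of a continuum of actions. An additive common shock translates a distribution but does not perturb its shape. In both cases the transition laws include uncountably many mutually singular measures.

The theory of Markov games offers little here. The general existence theorems for stationary equilibria \cite{NR,Duggan,HS17,DPR} all require a density, and existence can fail with or without one \cite{Levy,LM}. Stationary $\epsilon$-equilibria are known under setwise continuity of the transitions \cite{SAY}, which also fails in the models above. Under weak continuity, the general results give history-dependent equilibria, and need public randomization \cite{HRR} or atomless moves of Nature \cite{HS20,BD}.

In this work we use the degeneracy of the noise to construct equilibria. A team that controls some statistic of its mean field exactly can store the past of the game in it, and a stationary policy can read it back. The ingredients have well-known sources. Coding a history into slightly perturbed actions comes from repeated games; see Barlo, Carmona and Sabourian \cite{BCS}, who approximate given strictly enforceable equilibria in this way. Minmax threats are classical \cite{BK,TR}. Our recursion on sets of continuation costs follows \cite{MP,APS}. Our purification step adapts Lindenstrauss's proof of Lyapunov's theorem \cite{Lind} and the treatment of prescribed marginals in \cite{GKRS}. In our setting no equilibrium is given in advance, the code perturbs the state and hence all later costs, and actions are only partly observed.

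The paper contributes the following, for continuous data on compact spaces.
\begin{enumerate}
\item We prove the \textbf{existence of an exact stationary Nash equilibrium}, for every initial law, under a signal condition (S) on the dynamics and a threat condition (T) on the costs (Theorem~\ref{thm:main}). No density, additivity or public randomization is used.
\item Under (S), condition (T) holds on an \textbf{open dense set of costs}, and \textbf{stationary $\epsilon$-equilibria exist for all costs}.
\item We verify (S) for games \textbf{without common noise} in which the dynamics are coupled through the state laws and every agent can influence its own transition (Corollary~\ref{cor:nonoise}), and for several models with common noise.
\item We show that \textbf{(T) cannot be omitted}, even for two teams with finite spaces and no noise (Proposition~\ref{prop:counter}).
\end{enumerate}

Section~\ref{sec:intuition} explains the construction informally and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:model} recalls the model and states the main result. Section~\ref{sec:MFMG} formulates the assumptions on the MFMG. Section~\ref{sec:restricted} solves an auxiliary game, and Section~\ref{sec:proof} proves the theorem. Examples are in Section~\ref{sec:examples}, and the longer verifications are in the appendices.

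\section{Intuition: The Mean Field as a Memory}\label{sec:intuition}

Suppose that there is no common noise, and let $p$ be the proportion of a team that will occupy some site tomorrow. By altering its action very slightly, the central player can prescribe all decimals of $p$ beyond the hundredth. These decimals can hold the full list of past mean fields.

Ask each team to write this list at every step, and to choose among finitely many such next mean fields. We obtain a restricted game that has a history-dependent equilibrium. Since the history can be read from the state, the corresponding policies are stationary.

Writing has a small cost, so a team may prefer not to comply. Its opponents would notice, because each keeps its own copy of the history. They would then replace that copy by the name of the offender and punish it forever. Condition (T) says that the punishment is strictly worse than compliance. A fine enough code then makes the equilibrium exact.

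\section{Notation and Terminology}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$, and the superscript $-i$ removes the $i$-th entry of a profile. For a compact metric space $Y$, the set $\cP(Y)$ of probability measures carries the $1$-Wasserstein distance. It is compact and its balls are convex. Products carry the sum of the distances, and all distances are written $\dist$. The section of $G\subset Y\times Y'$ at $y$ is $G(y)$. Functions of action profiles are extended to mixed profiles $\sigma=(\sigma^1,\dots,\sigma^m)$ by integration against $\sigma^1\otimes\dots\otimes\sigma^m$.

We use Berge's theorem, the measurable maximum theorem \cite[17.31, 18.19]{AB}, the existence of mixed equilibria in continuous games on compact sets, and the following facts. Here $G$ is a Borel subset of a product of two Polish spaces.
\begin{enumerate}[label=(M\arabic*)]
\item If the sections of $G$ are compact, its projection is Borel. On this projection there is a sequence of Borel selections whose values are dense in each section \cite[12.13, 28.8]{Kechris}.
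\item In general, $G$ has a universally measurable selection on its projection \cite[18.1]{Kechris}.
\item Densities and conditional laws of measures that depend in a Borel way on a parameter have jointly Borel versions \cite[Chapter~1]{Kallenberg}.
\end{enumerate}

\section{The MFTG Model and the Main Result}\label{sec:model}

\subsection{Elements of the Model}

We use the model of \cite[Section~4]{LL}, with $m\ge2$ teams and discount factor $\gamma\in(0,1)$. Team $i$ has state space $\fX^i$ and action space $\fA^i$. Put
\[
S=\prod_{i}\cP(\fX^i),\qquad \hat A^i=\cP(\fX^i\times\fA^i),\qquad \hat A=\prod_i\hat A^i .
\]
The representative agent of team $i$ evolves by
\[
X^i_{n+1}=F^i\bigl(X^i_n,\alpha^i_n,a_n,\eps^i_{n+1},\eps^{0,0}_{n+1},\eps^{0,i}_{n+1}\bigr),
\]
where $F^i$ is Borel. The i.i.d.\ sequences $\eps^i$, $\eps^{0,0}$ and $\eps^{0,i}$ are the idiosyncratic, global and team noises. The distribution of the initial states is itself random, with law $\eta$. The entry $a^j_n$ of $a_n\in\hat A$ is the conditional law of $(X^j_n,\alpha^j_n)$ given that distribution, the common noises and the randomizations of the central players. The state marginals of $a_n$ form the profile of mean fields $\mu_n\in S$.

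A \emph{closed-loop policy} of team $i$ is a sequence $\pi^i$ of Borel maps $\pi^i_n$. The action $\alpha^i_n$ is drawn from $\pi^i_n(X^i_n,\mu_n,\vartheta^{0,i}_n)\in\cP(\fA^i)$, where $(\vartheta^{0,i}_n)_n$ is the i.i.d.\ randomization of central player $i$. The policy is \emph{stationary} if $\pi^i_n$ does not depend on $n$. We keep the first two assumptions of \cite{LL} throughout.

\begin{assumption}[H]
All noises and randomizations are mutually independent, and the randomizations have atomless laws. The spaces $\fX^i$ and $\fA^i$ are compact metric spaces.
\end{assumption}

\subsection{Value Functions and Equilibrium}

Let $\cC=\prod_iC(\fX^i\times\fA^i\times\hat A)$, with the supremum norm. For costs $f=(f^i)_i\in\cC$, team $i$ minimizes
\[
J^i(\pi)=\EE\sum_{n\ge0}\gamma^nf^i(X^i_n,\alpha^i_n,a_n).
\]

\begin{definition}
A profile $\pi$ is an \emph{$\epsilon$-Nash equilibrium} if $J^i(\pi)\le J^i(\pi'^i,\pi^{-i})+\epsilon$ for every $i$ and every closed-loop policy $\pi'^i$. For $\epsilon=0$ it is a \emph{Nash equilibrium}; this is the level-$0$ equilibrium of \cite{LL}.
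\end{definition}

Assumptions (C), (S) and (T) concern the lifted game and are given in Section~\ref{sec:assumptions}. None of them involves $\eta$, and (S) does not involve the costs.

\begin{theorem}\label{thm:main}
Suppose that (H), (C) and (S) hold.
\begin{enumerate}[label=(\roman*)]
\item If (T) holds, then for every $\eta$ the MFTG has a stationary Nash equilibrium.
\item For the given dynamics and discount factor, the costs satisfying (T) form an open dense subset of $\cC$.
\item For every $f\in\cC$, every $\eta$ and every $\epsilon>0$, the MFTG has a stationary $\epsilon$-Nash equilibrium.
\end{enumerate}
\end{theorem}

Together with Lemma~\ref{lem:suffS}(i) below, this gives the following.

\begin{corollary}\label{cor:nonoise}
Assume (H), and suppose that there is no common noise. Suppose that agents of team $i$ move according to a weakly continuous kernel $p^i(\cdot\mid x,\alpha,\mu)$ which is nonconstant in $\alpha$ for each $(x,\mu)\in\fX^i\times S$. Then, for an open dense set of costs in $\cC$, a stationary Nash equilibrium exists for every $\eta$. Stationary $\epsilon$-Nash equilibria exist for all costs in $\cC$ and all $\epsilon>0$.
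\end{corollary}

\section{Mean Field Markov Game}\label{sec:MFMG}

\subsection{The Lifted Game}

The MFMG has state space $S$. At $\mu$, player $i$ chooses an action in the compact convex set $U^i(\mu)$ of all $a^i\in\hat A^i$ with first marginal $\mu^i$. Let $\Sigma^i$ and $\Sigma$ be the graphs of $U^i$ and of $U=\prod_iU^i$; they are compact. The stage cost is $\hat f^i(a)=\int f^i(x,\alpha,a)\,a^i(dx,d\alpha)$. The transition law $P(\mu,a)$ is the distribution of the profile
\[
\Bigl((a^i\otimes\nu^i)\circ F^i(\cdot,\cdot,a,\cdot,\eps^{0,0},\eps^{0,i})^{-1}\Bigr)_{i\in[m]},
\]
where $\nu^i$ is the law of $\eps^i_1$. The initial law $\hat\eta$ is the law of $\mu_0$. A Markov policy of player $i$ is a sequence of Borel maps sending $\mu$ to an element of $\cP(U^i(\mu))$. We use one result of \cite{LL}.

\begin{theorem}[{\cite[Section~6]{LL}}]\label{thm:transfer}
Assume (H). To each policy profile of the MFMG corresponds a profile of the MFTG, and conversely, in such a way that each team has the same cost and the same set of costs attainable by unilateral deviation. Stationarity can be preserved in both directions.
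\end{theorem}

It is therefore enough to work with the MFMG. Gluing an action with an optimal coupling of two state marginals shows that $U^i$ is Lipschitz for the Hausdorff distance. Hence $U^i$ and $\mu\mapsto\cP(U^i(\mu))$ are continuous correspondences.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[C: continuity]
We have $f\in\cC$, and $P$ is weakly continuous on $\Sigma$.
\end{assumption}

The second requirement holds, for instance, if each $F^i$ is continuous in $(x,\alpha,a)$.

\begin{assumption}[S: signals]
For each $i$ there are a Polish space $R^i$, continuous maps $g^i:\Sigma^i\to R^i$ and $\ell^i:R^i\to\RR$, and a Borel map $r^i:\cP(\fX^i)\to R^i$ with the properties below. We put $\varphi^i=\ell^i\circ g^i$, and call the nonempty level sets of $g^i(\mu,\cdot)$ the \emph{fibers} of team $i$ at $\mu$.
\begin{enumerate}[label=(S\arabic*)]
\item For every $(\mu,a)\in\Sigma$, we have $r^i(\mu'^i)=g^i(\mu,a^i)$ for $P(\mu,a)$-a.e.\ $\mu'$.
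\item For every $\mu$, the function $\varphi^i(\mu,\cdot)$ is constant on no nonempty open subset of $U^i(\mu)$.
\item One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item For every $\mu$ and all fibers $\Phi^1,\dots,\Phi^m$ at $\mu$, the measures $P(\mu,a)$, $a\in\prod_i\Phi^i$, span a finite-dimensional space.
\item $P(\mu,a)=\bigotimes_iP^i(\mu,a^i)$, where $P^i(\mu,\cdot)$ is continuous in total variation on each fiber, and $P^i(\mu,a^i)$ is atomless whenever $\varphi^i(\mu,a^i)\ne0$.
\end{enumerate}
\end{enumerate}
\end{assumption}

Thus the signal $g^i$ can be read from the next mean field, and team $i$ can always move it. Condition (S3) concerns only changes of action that preserve the signals. In case (a) the typical dimension is one. Case (b) describes simultaneous moves with independent team noises.

For a bounded Borel function $v$ on $S$, put
\[
Q^i_v(\mu,a)=\hat f^i(a)+\gamma\int v\,dP(\mu,a).
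\]
Under (C), this is continuous on $\Sigma$ when $v$ is continuous. By Berge's theorem, the right-hand sides of
\[
L^i(\mu)=\min_{a\in U(\mu)}Q^i_{L^i}(\mu,a),\qquad
V^i(\mu)=\max_{\sigma^{-i}}\ \min_{a^i\in U^i(\mu)}Q^i_{V^i}(\mu,a^i,\sigma^{-i}),
\]
with $\sigma^j\in\cP(U^j(\mu))$, define monotone $\gamma$-contractions of $C(S)$. Their fixed points satisfy $L^i\le V^i$; they are the \emph{best feasible cost} and the \emph{minmax cost} of team $i$. The lowest cost of a deviation followed by punishment is the continuous function
\[
D^i(\mu,\sigma)=\min_{a^i\in U^i(\mu)}Q^i_{V^i}(\mu,a^i,\sigma^{-i})\ \le\ V^i(\mu).
\]

A \emph{permitted set} is an open subset $O^i$ of $\Sigma^i$ such that each section $O^i(\mu)$ is a nonempty union of fibers. Given permitted sets and functions $W^i\in C(S)$, define
\begin{align*}
\cK&=\bigl\{(\mu,\sigma):\ \sigma^j\in\cP\bigl(\overline{O^j}(\mu)\bigr)\text{ for all }j\bigr\},\\
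I^i(\mu,\sigma)&=\inf_{a^i\in O^i(\mu)}Q^i_{W^i}(\mu,a^i,\sigma^{-i}),
\end{align*}
where $\overline{O^j}$ is the closure in $\Sigma^j$. The function $W^i$ will bound the equilibrium cost, so $I^i$ bounds the cost of compliance.

\begin{assumption}[T: strict threats]
There are permitted sets $O^i$ and continuous functions $W^i>L^i$ such that, for every $(\mu,\sigma)\in\cK$,
\[
Q^j_{L^j}(\mu,\sigma)\le I^j(\mu,\sigma)\ \text{ for all }j
\quad\Longrightarrow\quad
I^i(\mu,\sigma)<\min\{W^i(\mu),D^i(\mu,\sigma)\}\ \text{ for all }i .
\]
\end{assumption}

\begin{remark}\label{rem:WL}
If $I^i<W^i$ on all of $\cK$, then $W^i>L^i$ automatically. Indeed $\min_aQ^i_{W^i}(\cdot,a)<W^i$, so the iterates of the first contraction decrease from $W^i$ to $L^i$.
\end{remark}

The next two lemmas give sufficient conditions. Their proofs are in Appendix~\ref{app:suff}.

\begin{lemma}\label{lem:suffS}
Assumption (S) holds and $P$ is weakly continuous in each of the following cases.
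\begin{enumerate}[label=(\roman*)]
\item \emph{No common noise.} The dynamics are as in Corollary~\ref{cor:nonoise}.
\item \emph{Recorded invertible noise.} The pair $e=(\eps^{0,0},\eps^{0,i})$ takes values in a compact space $E^i_0$, and $\fX^i=Y^i\times E^i_0$. The new state is $(\Psi^i(y',e),e)$, where $y'\in Y^i$ is drawn from a kernel $p^i$ as in Corollary~\ref{cor:nonoise}, $\Psi^i$ is continuous, and each $\Psi^i(\cdot,e)$ is a bijection of $Y^i$.
\item \emph{Recorded last move.} We have $\fX^i=Y^i\times(Y^i\times\fA^i)$, and $\fA^i$ has at least two points. An agent with first coordinate $y$ and action $\alpha$ moves to $\bigl(G^i(y,\alpha,\bar a,\eps^i,\eps^{0,0},\eps^{0,i}),(y,\alpha)\bigr)$. Here $\bar a$ is the profile of laws of $(y,\alpha)$, and $G^i$ is Borel and continuous in $(y,\alpha,\bar a)$.
\end{enumerate}
\end{lemma}

Case (iii) puts no condition on the laws of the noises or on the form of the coupling.

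\begin{lemma}\label{lem:suffT}
Assume (C) and (S). Call a mixed profile $\sigma$ on $U(\mu)$ \emph{enforceable} if $Q^j_{L^j}(\mu,\sigma)\le D^j(\mu,\sigma)$ for all $j$. If $D^i(\mu,\sigma)<V^i(\mu)$ for all $i$, all $\mu$ and all enforceable $\sigma$, then (T) holds.

In particular, (T) holds for all small $\gamma$ if, at every $\mu$, every mixed equilibrium of the one-stage game $(\hat f^i)_i$ costs each team strictly less than its one-stage minmax cost.
\end{lemma}

\begin{remark}
By (S2) and convexity of $U^i(\mu)$, the signal $g^i(\mu,\cdot)$ takes uncountably many values. By (S1), the corresponding transition laws are mutually singular. So no game satisfying (S) meets the density assumption of \cite{LL,NR,Duggan,HS17,DPR}.
\end{remark}

\section{The Restricted Game}\label{sec:restricted}

\subsection{Codes}

For $\theta>0$ and $t\in[0,1)$, the actions that \emph{write} $t$ form the compact set
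\[
Z^i(\mu,t)=\{a^i\in U^i(\mu):\ \varphi^i(\mu,a^i)\in\theta(t+\mathbb Z)\}.
\]

\begin{lemma}\label{lem:code}
Assume (S). For every $\delta>0$ there is $\theta>0$ such that, for all $i,\mu,t$, each point of $U^i(\mu)$ is at distance less than $\delta$ from $Z^i(\mu,t)$.
\end{lemma}

\begin{proof}
Let $o^i(\mu,a^i)$ be the oscillation of $\varphi^i(\mu,\cdot)$ on the open ball of $U^i(\mu)$ with center $a^i$ and radius $\delta$. It is positive by (S2), and lower semicontinuous because $U^i$ and $\varphi^i$ are continuous. Choose $\theta>0$ below $\min_i\min_{\Sigma^i}o^i$. The ball is convex, so its image is an interval of length greater than $\theta$. Such an interval meets $\theta(t+\mathbb Z)$.
\end{proof}

For the rest of this section assume (C), (S) and (T), and fix $\hat\eta$. The set $\cK$ is compact. Each $I^i$ is upper semicontinuous, since $O^i$ is open and $U^i$ is continuous. Condition (T) says that the lower semicontinuous function
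\begin{equation}\label{eq:Delta}
\Delta=\max\Bigl\{\max_j\bigl(Q^j_{L^j}-I^j\bigr),\ \min_i\bigl(\min\{W^i,D^i\}-I^i\bigr)\Bigr\}
\end{equation}
is positive on $\cK$.

For $\varrho>0$, let $O^i_\varrho$ be the set of points of $\Sigma^i$ at distance greater than $\varrho$ from $\Sigma^i\setminus O^i$. Define $I^i_\varrho$ and $\Delta_\varrho$ on the same set $\cK$ by taking the infimum over $O^i_\varrho(\mu)$, with $\inf\emptyset=+\infty$. As $\varrho\downarrow0$, we have $I^i_\varrho\downarrow I^i$ and $\Delta_\varrho\uparrow\Delta$. The open sets $\{\Delta_\varrho>\varrho,\ \max_iI^i_\varrho<\infty\}$ therefore increase to $\cK$. By compactness we can fix $\varrho>0$ such that
\begin{equation}\label{eq:margin}
\Delta_\varrho>\varrho\ \text{ on }\cK,\qquad O^i_\varrho(\mu)\ne\emptyset\ \text{ for all }i,\mu .
\end{equation}
By uniform continuity, fix $\delta\in(0,\varrho/3)$ such that, for all $i$, $v\in\{V^i,W^i\}$ and $a,a'\in U(\mu)$,
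\begin{equation}\label{eq:modulus}
\max_j\dist(a^j,a'^j)\le3\delta\quad\Longrightarrow\quad |Q^i_v(\mu,a)-Q^i_v(\mu,a')|\le(1-\gamma)\varrho .
\end{equation}
Take $\theta$ from Lemma~\ref{lem:code}. For the $k$-th point of a finite $\delta$-net of $\hat A^i$, let $b^i_k(\mu,t)$ be a nearest point of $Z^i(\mu,t)$, chosen as a Borel function of $(\mu,t)$. By the triangle inequality,
\begin{equation}\label{eq:net}
\text{every point of $U^i(\mu)$ is within $3\delta$ of some $b^i_k(\mu,t)$.}
\end{equation}

Let $d^i(\mu^i)$ be the fractional part of $\ell^i(r^i(\mu^i))/\theta$. By (S1), if team $i$ plays in $Z^i(\mu,t)$, then $d^i(\mu'^i)=t$ almost surely, whatever the other teams do.

Let $H=\bigsqcup_{n\ge0}S^{n+1}$ be the set of state histories. We write $\mu_h$ for the last entry of $h$, and $hz$ for $h$ followed by $z\in S$. The interval $(0,1)$ contains uncountably many disjoint Cantor sets. One of them, $M$, must satisfy
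\begin{equation}\label{eq:blank}
\hat\eta\{\mu:\ d^i(\mu^i)\in M\}=0\quad\text{for all }i .
\end{equation}
Fix a Borel isomorphism $\code$ from $H\sqcup[m]$ onto a Borel subset of $M$. The message $\code(i)$ will mean that team $i$ is being punished.

\subsection{Equilibrium of the Restricted Game}

After a history $h$, define
\begin{align*}
T^i(h)&=\bigl\{g^i(\mu_h,b):\ b=b^i_k(\mu_h,\code(h))\text{ for some }k,\ b\in O^i(\mu_h)\bigr\},\\
A^i(h)&=\{a^i\in U^i(\mu_h):\ g^i(\mu_h,a^i)\in T^i(h)\},\qquad A(h)=\prod_iA^i(h).
\end{align*}
In the \emph{restricted game}, team $i$ must play in $A^i(h)$. This correspondence has a Borel graph. Each value is a finite union of fibers, hence compact, and is contained in $O^i(\mu_h)\cap Z^i(\mu_h,\code(h))$. By \eqref{eq:net} and $3\delta<\varrho$, each point of $O^i_\varrho(\mu_h)$ is within $3\delta$ of $A^i(h)$. In particular $A^i(h)\neq\emptyset$.

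\begin{lemma}\label{lem:onestep}
Let $h\in H$, $\mu=\mu_h$ and $\sigma\in\prod_j\cP(A^j(h))$. Suppose that $x\in\RR^m$ satisfies
\[
Q^j_{L^j}(\mu,\sigma)\le x^j\le\min_{a^j\in A^j(h)}Q^j_{W^j}(\mu,a^j,\sigma^{-j})\quad\text{for all }j .
\]
Then $L^i(\mu)\le x^i\le\min\{W^i(\mu),D^i(\mu,\sigma)\}-\gamma\varrho$ for all $i$.
\end{lemma}

\begin{proof}
The lower bound follows from the equation of $L^i$. We have $(\mu,\sigma)\in\cK$, and \eqref{eq:modulus} gives $x^j\le I^j_\varrho(\mu,\sigma)+(1-\gamma)\varrho$ for all $j$. So the first term in $\Delta_\varrho(\mu,\sigma)$ is less than $\varrho$, and by \eqref{eq:margin} the second exceeds $\varrho$. Hence $x^i\le\min\{W^i(\mu),D^i(\mu,\sigma)\}-\varrho+(1-\gamma)\varrho$.
\end{proof}

The hypothesis of the lemma holds whenever $\sigma$ is an equilibrium, with costs $x$, of a one-shot game on $A(h)$ whose continuation costs lie between $L^j$ and $W^j$.

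\begin{proposition}\label{prop:restricted}
There are a Borel kernel $\Lambda$ from $H$ to $S$ and Borel maps $h\mapsto w(h)\in\RR^m$ and $h\mapsto\sigma^i(h)\in\cP(A^i(h))$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $h$, we have $P(\mu_h,a)\ll\Lambda(h)$ for $a\in A(h)$, and $L^i(\mu_h)\le w^i(h)\le W^i(\mu_h)$.
\item Put $\Lambda_0=\hat\eta$ and $\Lambda_{n+1}=\Lambda_n\otimes\Lambda$. For all $n$, for $\Lambda_n$-a.e.\ $h$ and for all $i$,
\begin{equation}\label{eq:bellman}
w^i(h)=Q^i_{w^i(h\,\cdot)}(\mu_h,\sigma(h))=\min_{a^i\in A^i(h)}Q^i_{w^i(h\,\cdot)}(\mu_h,a^i,\sigma^{-i}(h)).
\end{equation}
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:restricted}. It is essential that $\sigma$ depends on past states only, because the position of an action inside its fiber need not be observable. For this reason we cannot quote existence theorems in which strategies may use past actions.

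\section{Proof of the Main Result}\label{sec:proof}

\subsection{Existence under Strict Threats}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We use the objects of Section~\ref{sec:restricted} and proceed in four steps.

\textbf{Step 1, punishments.} For each $i$, choose a Borel maximizer in the equation of $V^i$. For $j\ne i$, let $\tau^{j,i}(\mu)$ be the image of its $j$-th component under the map sending an action to the first $b^j_k(\mu,\code(i))$ within $3\delta$ of it. This mixed action writes $\code(i)$. By \eqref{eq:modulus},
\begin{equation}\label{eq:punish}
Q^i_{V^i-\varrho}\bigl(\mu,a^i,(\tau^{j,i}(\mu))_{j\ne i}\bigr)\ge V^i(\mu)-(1-\gamma)\varrho-\gamma\varrho=V^i(\mu)-\varrho
\end{equation}
for all $a^i\in U^i(\mu)$.

\textbf{Step 2, the stationary profile.} At state $\mu$, team $j$ reads its own message $d^j(\mu^j)$.
\begin{itemize}
\item If the message is $\code(i)$ with $i\in[m]\setminus\{j\}$, it plays $\tau^{j,i}(\mu)$.
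\item If the message is $\code(h)$ with $h\in H$, it checks whether $r^k(\mu^k)\in T^k(h)$ for all $k\ne j$. If so, it plays $\sigma^j(h\mu)$. If not, it plays $\tau^{j,k}(\mu)$ for the smallest $k$ that fails the check.
\item Otherwise it plays $\sigma^j(\mu)$, where $\mu$ is viewed as a history of length one.
\end{itemize}
This rule is a Borel function of $\mu$ alone.

\textbf{Step 3, the play after a deviation.} Let team $i$ use any policy, even one depending on all past states and actions, while the others follow Step~2. Put $h_n=(\mu_0,\dots,\mu_n)$ and
\[
\zeta=\inf\{n:\ a^i_n\notin A^i(h_n)\}.
\]
We claim that, almost surely, each team $j\ne i$ uses $\sigma^j(h_n)$ for $n\le\zeta$ and $\tau^{j,i}(\mu_n)$ for $n>\zeta$.

For $n=0$ this follows from \eqref{eq:blank}. Suppose it holds at some $n\le\zeta$. By (S1), each $j\ne i$ reads $\code(h_n)$ at time $n+1$, and every team other than $i$ passes the check. Team $i$ passes exactly when $a^i_n\in A^i(h_n)$, that is, when $n<\zeta$. So the claim holds at $n+1$. Once the opponents use $\tau^{j,i}$, they write $\code(i)$ and keep using it. This proves the claim.

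If team $i$ also follows Step~2, the same induction shows that it uses $\sigma^i(h_n)$ and that $\zeta=\infty$. In all cases, Proposition~\ref{prop:restricted}(i) shows by induction that the law of $h_n$ on $\{\zeta\ge n\}$ is absolutely continuous with respect to $\Lambda_n$. Thus \eqref{eq:bellman} holds at $h_n$ almost surely on this event.

\textbf{Step 4, verification.} Let $Y_n=w^i(h_n)$ for $n\le\zeta$ and $Y_n=V^i(\mu_n)-\varrho$ for $n>\zeta$. We show that
\begin{equation}\label{eq:submart}
\EE\bigl[\hat f^i(a_n)+\gamma Y_{n+1}\ \big|\ h_n,a_0,\dots,a_{n-1},a^i_n\bigr]\ge Y_n .
\end{equation}
For $n<\zeta$ this is \eqref{eq:bellman}, and for $n>\zeta$ it is \eqref{eq:punish}. For $n=\zeta$, the left side is at least $D^i(\mu_n,\sigma(h_n))-\gamma\varrho$. This is at least $w^i(h_n)$ by Lemma~\ref{lem:onestep}.

Multiply \eqref{eq:submart} by $\gamma^n$, take expectations and sum. Since $Y$ is bounded, team $i$ pays at least $\int w^i\,d\hat\eta$. If it follows Step~2, it pays exactly this amount by \eqref{eq:bellman}. The profile is therefore a stationary Nash equilibrium of the MFMG, and Theorem~\ref{thm:transfer} concludes.
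\end{proof}

\subsection{Openness, Density and Approximate Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
\textbf{Openness.} Keep $O^i$ and $W^i$ fixed, and change $f$ by at most $\epsilon$. Then $L^i$, $V^i$, $Q^i_{L^i}$, $D^i$ and $I^i$ change by at most $\epsilon/(1-\gamma)$. The function $\Delta$ of \eqref{eq:Delta} and the functions $W^i-L^i$ have positive minima, so they stay positive for small $\epsilon$.

\textbf{Density.} Fix $f\in\cC$ and $\epsilon>0$, and put $\omega=\gamma\epsilon/8$. Choose $\delta>0$ so that each $Q^i_{V^i}(\mu,\cdot)$ changes by at most $\omega$ when one action moves by at most $\delta$. Take $\theta$ from Lemma~\ref{lem:code}, and set
\[
\psi^j=\sin^2(\pi\varphi^j/\theta),\qquad \tilde f^i=f^i+\epsilon\,\psi^{i+1}(\mu,a^{i+1}),
\]
with indices modulo $m$. Since $\mu$ is the profile of state marginals of $a$, we have $\tilde f\in\cC$. Tildes will denote quantities computed for $\tilde f$.

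Let $c=(\epsilon-\omega)/(1-\gamma)$. In a maximizer for $V^i(\mu)$, move each action of team $i+1$ to a nearest point of $Z^{i+1}(\mu,1/2)$, where $\psi^{i+1}=1$. This shows that the minmax operator of $\tilde f$ maps $V^i+c$ to a function at least $V^i-\omega+\epsilon+\gamma c=V^i+c$. Hence $\tilde V^i\ge V^i+c$.

Take $O^j=\{\psi^j<1/4\}$ and $W^i=V^i+\frac{\epsilon}{2(1-\gamma)}$. These sets are permitted, and $O^i(\mu)\supset Z^i(\mu,0)$. For $(\mu,\sigma)\in\cK$, put $e=\epsilon\int\psi^{i+1}(\mu,\cdot)\,d\sigma^{i+1}\le\epsilon/4$. Then
\[
\tilde I^i\le D^i+\omega+e+\frac{\gamma\epsilon}{2(1-\gamma)},\qquad \tilde D^i\ge D^i+e+\gamma c .
\]
Using $D^i\le V^i$, we get on all of $\cK$
\[
W^i-\tilde I^i\ge\frac\epsilon4-\omega>0,\qquad \tilde D^i-\tilde I^i\ge\frac{\gamma\epsilon/2-\omega}{1-\gamma}>0 .
\]
By Remark~\ref{rem:WL}, $\tilde f$ satisfies (T). This proves (ii).

\textbf{Approximate equilibria.} We have $0\le\tilde f^i-f^i\le\epsilon$. A stationary Nash equilibrium for $\tilde f$, which exists by (i), is thus an $\epsilon/(1-\gamma)$-Nash equilibrium for $f$. This proves (iii).
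\end{proof}

\section{Examples}\label{sec:examples}

The assumptions for the first two examples are checked in Appendix~\ref{app:examples}.

\subsection{Crowds on a Circle}\label{ex:circle}

An agent has a position $y\in\TT=\RR/\mathbb Z$. It chooses a velocity $u\in[-\bar u,\bar u]$, where $\bar u>0$, and a nuisance level $s\in[0,1]$. Its next state, in $\TT\times[0,1]$, is
\[
\bigl(y+b^i(y,\mu_\TT)+u+\eps^i+\eps^{0,i},\ s\bigr).
\]
Here $b^i$ is continuous, $\mu_\TT$ is the profile of position laws, $\eps^i$ has any nonuniform law on $\TT$, and $\eps^{0,i}$ has a density. The cost is
\[
f^i=f^i_0(y,u,a_\TT)+c^i(s)+\kappa\sum_{j\ne i}\bar s(a^j),
\]
where $a_\TT$ is the profile of laws of $(y,u)$, and $\bar s(a^j)$ is the mean nuisance chosen by team $j$. We assume that $f^i_0$ and $c^i$ are continuous, that $c^i\ge c^i(0)=0$, and that $\kappa>0$.

Then (C), (S) and (T) hold. A stationary Nash equilibrium exists for every $\gamma$, every $\eta$ and every such interaction $f^i_0$, however small $\kappa$ is.

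\subsection{Simultaneous Moves with Resampling}\label{ex:resampling}

In the example of \cite[Section~8]{LL}, agents live on $\mathbb Z/K\mathbb Z$, $K\ge2$, and take steps $\alpha\in\{-1,0,1\}$. With probability $\beta\in(0,1)$, the position of an agent is redrawn from a random law $\eps^{0,i}$ that is uniform on the simplex. Only one randomly selected team moves at each date.

Let all teams move at every date instead, and let the state of an agent include its last step. Then $P$ is weakly continuous and (S) holds. So stationary Nash equilibria exist for an open dense set of costs, with no additivity requirement.

\subsection{A Game without Equilibrium}

\begin{proposition}\label{prop:counter}
For every $\gamma\in(0,1)$ there is a two-team MFTG with finite spaces, continuous costs and dynamics as in Corollary~\ref{cor:nonoise} that has no Nash equilibrium, stationary or not, for some two-point law $\eta$.
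\end{proposition}

\begin{proof}
An agent of team~1 carries a phase in $\{+,-,*,\dagger\}$ and a bit. The phase evolves by $\pm\to*\to\dagger\to\dagger$, and the action is the next bit. An agent of team~2 carries a bit and chooses two bits, the first of which is its next state. Let $x$ be the fraction of team~1 choosing $1$, and let $y,u$ be the corresponding fractions for the two choices of team~2. Let $\bar x,\bar y$ be the fractions of current bits equal to $1$. Initially all bits are $0$, and team~1 is entirely in phase $+$ or entirely in phase $-$, with probability $1/2$ each.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Put $B_+(x)=12\min\{x,1-x\}$ and $B_-=\max\{B_+-2,0\}$. Each $f^i$ is the average of the following expressions, weighted by the masses of the phases:
\[
\begin{array}{c|c|c}
\text{phase}&\text{team 1}&\text{team 2}\\\hline
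\pm& B_\pm(x)+\chi(x)\bigl(\pm\tfrac\gamma2+4(y-\tfrac12)-6u\bigr)&(y-\chi(x))^2+\chi(x)(6u-B_\pm(x))^2\\
{*}&\chi(\bar x)(2u-1)&|\bar y-\tfrac12|-(2u-1)(\bar y-\tfrac12)\\
\dagger&0&0
\end{array}
\]
Suppose that an equilibrium exists, and pass to the MFMG by Theorem~\ref{thm:transfer}. The state at time $1$ is determined by the time-$0$ pair $(x,y)$ and does not record the sign. Let $b(x,y)\in[-1,1]$ be the mean of $2u-1$ chosen there. Let $\EE_\pm$ be the expectation given the initial sign.

Team~2 can always make its nonnegative time-$1$ cost vanish. So it does so almost surely, and it minimizes its time-$0$ cost. It therefore plays $y=y_\pm:=\EE_\pm\chi(x)$ and, if $y_\pm>0$, also $6u=\EE_\pm[\chi B_\pm]/y_\pm$. Moreover, $b(x,y_\pm)=\operatorname{sign}(y_\pm-\frac12)$ almost surely when $y_\pm\ne\frac12$.

Team~1 almost surely chooses a minimizer of
\[
C_\pm(x)=B_\pm(x)+\chi(x)\bigl(\pm\tfrac\gamma2+4(y_\pm-\tfrac12)-6\EE_\pm u+\gamma b(x,y_\pm)\bigr).
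\]
Note that $C_\pm(0)=0$. A minimizer satisfies $C_\pm(x)\le(1-\chi(x))C_\pm(0)+\chi(x)C_\pm(1)$, which gives $B_\pm(x)\le2\gamma$. Hence $B_+(x)<4$ for either sign, and $\chi(x)\in\{0,1\}$.

If $y_\pm=0$, then $\chi(x)=0$ almost surely and $\min C_\pm=0$, whereas $C_\pm(1)\le\frac32\gamma-2<0$. So $y_\pm>0$. Put $\bar b_\pm=\EE_\pm[b(x,y_\pm)\mid\chi(x)=1]$. Averaging $C_\pm$ over $\{\chi=1\}$ gives
\[
\min C_\pm=\pm\tfrac\gamma2+4(y_\pm-\tfrac12)+\gamma\bar b_\pm .
\]
If $y_\pm>\frac12$, the right side is positive, which contradicts $C_\pm(0)=0$. So $\chi(x)=0$ with positive probability, and $\min C_\pm=0$. If $y_\pm<\frac12$, the right side is negative. We conclude that $y_+=y_-=\frac12$ and $\bar b_\pm=\mp\frac12$.

Finally, let $x$ minimize $C_+$ and $x'$ minimize $C_-$, with $\chi(x)=\chi(x')=1$. Since $B_+(x)\le2$, we have $B_-(x)=0$. Then $C_-(x')\le C_-(x)$ yields $b(x',\frac12)\le b(x,\frac12)$. Averaging gives $\frac12=\bar b_-\le\bar b_+=-\frac12$, a contradiction.
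\end{proof}

\section{Conclusion}

We have shown that continuous MFTGs with noise-free signals, in the sense of (S), have exact stationary Nash equilibria under an open and dense condition on the costs. They have stationary $\epsilon$-equilibria for all continuous costs, and Proposition~\ref{prop:counter} shows that exact existence can fail in the exceptional set.

Our equilibria are Nash equilibria for a given initial law, which is the notion used in \cite{LL}. They need not be subgame perfect, since the punishments need not be credible. They also read the mean fields with infinite precision, and we make no claim about finite populations. Credible punishments, finite codes for large finite teams, and a version of (S3) that asks only for total variation continuity on fibers remain open.

\appendix

\section{Proof of Proposition~\ref{prop:restricted}}\label{app:restricted}

\textbf{Step 1, a dominating kernel.} The set $A(h)$ is a finite disjoint union of compact products of fibers. On each product, $P(\mu_h,\cdot)$ is continuous in total variation. Under (S3)(b) this is immediate. Under (S3)(a) it follows from (C), since the weak and norm topologies agree on a finite-dimensional space.

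By (M1), choose Borel maps $a_k(h)$, $k\ge1$, with values dense in $A(h)$. Put $\Lambda(h)=\sum_k2^{-k}P(\mu_h,a_k(h))$. By continuity, $P(\mu_h,a)\ll\Lambda(h)$ for all $a\in A(h)$. Let $q(z\mid h,a)$ be a jointly Borel density, given by (M3).

\medskip\noindent
\textbf{Step 2, randomized continuation costs.} Let $\mathsf B\subset\RR^m$ be a compact cube containing all the boxes $N_0(h)=\prod_i[L^i(\mu_h),W^i(\mu_h)]$. Call $N\subset H\times\mathsf B$ \emph{admissible} if it is Borel with nonempty compact sections. For such $N$, let $\Xi_N(h)$ be the set of $\xi\in\cP(S\times\mathsf B)$ with first marginal $\Lambda(h)$ such that
\[
\xi\{(z,x):x\in N(hz)\}=1,\qquad (\xi\otimes\xi)\{z=z',\ x\ne x'\}=0 .
\]
The second condition says that $x$ is not randomized at the atoms of $\Lambda(h)$. The graph of $\Xi_N$ is Borel, and $\Xi_N(h)\ne\emptyset$ by (M1).

On measures with first marginal $\Lambda(h)$, the map $\xi\mapsto\int\phi\,d\xi$ is weakly continuous for every $\phi\in L^1(\Lambda(h);C(\mathsf B))$, because $C(S\times\mathsf B)$ is dense in this space. Apply this to $\dist(x,N(hz))$, and to functions supported on a single atom. It follows that both conditions are closed, so $\Xi_N(h)$ is compact. Together with Step~1, it also shows that the Borel function
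\[
G^i(h,\xi,a)=\hat f^i(a)+\gamma\int x^i\,q(z\mid h,a)\,\xi(dz,dx)
\]
is continuous in $(\xi,a)\in\Xi_N(h)\times A(h)$.

Let $\cE_N$ be the set of $(h,x,\xi,\sigma)$ such that $\xi\in\Xi_N(h)$ and $\sigma$ is a mixed equilibrium of the game $G(h,\xi,\cdot)$ on $A(h)$, with cost vector $x$. It suffices to test the deviations $a^i_k(h)$, so $\cE_N$ is Borel. Its sections at each $h$ are nonempty and compact. Let $\Gamma N$ be its projection on the coordinates $(h,x)$. By (M1), $\Gamma N$ is Borel, and it has nonempty compact sections.

The map $\Gamma$ is monotone, and $\Gamma N_0\subset N_0$ by Lemma~\ref{lem:onestep}. The sets $N_k=\Gamma^kN_0$ therefore decrease to an admissible set $N$, and $\cE_N=\bigcap_k\cE_{N_k}$. For $(h,x)\in N$, the sections $\cE_{N_k}(h,x)$ are nonempty, compact and decreasing. Hence
\begin{equation}\label{eq:selfgen}
\cE_N(h,x)\ne\emptyset\quad\text{for all }(h,x)\in N .
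\end{equation}

\medskip\noindent
\textbf{Step 3, removing the randomization.} Fix $(h,x,\xi,\sigma)\in\cE_N$, and write $\mu=\mu_h$, $\lambda=\Lambda(h)$. Let $\bar v(z)$ be the conditional mean under $\xi$ of the second coordinate given $z$. We construct a Borel selection $v(z)\in N(hz)$ with
\begin{equation}\label{eq:purify}
\int v^i\,dP(\mu,a^i,\sigma^{-i})=\int\bar v^i\,dP(\mu,a^i,\sigma^{-i})\qquad\text{for all } i \text{ and } a^i\in A^i(h).
\end{equation}
Replacing $\xi$ by the law of $(z,v(z))$ then preserves the cost of every unilateral deviation, so we remain in $\cE_N(h,x)$.

By Carath\'eodory's theorem and (M1), $\bar v=\sum_{k=0}^mp_kv_k$ almost everywhere. Here the $v_k$ are Borel selections of $N(h\,\cdot)$, and $p$ is a Borel probability vector with $p_0=1$ at the atoms of $\lambda$. Keep the $v_k$ fixed. Consider all such weights $p$ for which $v=\sum_kp_kv_k$ satisfies \eqref{eq:purify}. They form a nonempty, convex, weak-$*$ compact subset of $L^\infty(\lambda)^{m+1}$. Let $p$ be an extreme point. It suffices to show that its entries are $0$ or $1$ almost everywhere.

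Suppose not. Then there are $k\ne l$ and a Borel set $E$, of positive measure and without atoms, on which $p_k$ and $p_l$ are bounded away from zero. Put $u=v_k-v_l$. We will find a bounded $\phi$, vanishing off $E$ but not almost everywhere, such that
\begin{equation}\label{eq:null}
\int\phi\,u^i\,dP(\mu,a^i,\sigma^{-i})=0\qquad\text{for all } i \text{ and } a^i\in A^i(h).
\end{equation}
Adding a small multiple of $\pm(\phi,-\phi)$ to $(p_k,p_l)$ then contradicts extremality.

Under (S3)(a), \eqref{eq:null} amounts to finitely many linear conditions on the infinite-dimensional space $L^\infty(E,\lambda)$. So $\phi$ exists.

Under (S3)(b), put $\lambda^j=\sum_k2^{-k}P^j(\mu,a^j_k(h))$. This measure dominates $P^j(\mu,a^j)$ for $a^j\in A^j(h)$. It is atomless, since $\code(h)\in(0,1)$ forces $\varphi^j\ne0$ on $A^j(h)$. The measure $\bigotimes_j\lambda^j$ is a countable mixture of laws $P(\mu,a)$ with $a\in A(h)$, and dominates all of them, so it is equivalent to $\lambda$. Through Borel isomorphisms, identify each $\lambda^j$ with Lebesgue measure on $[0,1]$. Let $q^j(z^j)$ be a finite density of $P^j(\mu,\sigma^j)$.

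Put $n=m+1$. By the Lebesgue density theorem, there is a half-open cube $K\subset[0,1]^m$ with $|K\setminus E|<|K|/n^2$. Cut each of its first two sides into $n$ equal parts. This splits $K$ into $n^2$ translates of a box $K_0$. For $z\in K_0$, denote the translated points by $z_{st}$, where $s$ indexes the first coordinate and $t$ the second. The set $E_0$ of those $z\in K_0$ with all $z_{st}\in E$ has positive measure. For $z\in E_0$, consider the equations
\[
\sum_t(\phi\,u^1q^2)(z_{st})=0\ \text{ for each }s,\qquad
\sum_s(\phi\,u^iq^1)(z_{st})=0\ \text{ for each $t$ and each }i\ge2 .
\]
These are $mn$ homogeneous linear equations in the $n^2>mn$ unknowns $\phi(z_{st})$. By (M1), choose a solution of norm one as a Borel function of $z\in E_0$, and put $\phi=0$ elsewhere. Then $\int\phi\,u^1q^2\,dz^2=0$ identically, and $\int\phi\,u^iq^1\,dz^1=0$ identically for $i\ge2$. Fubini's theorem gives \eqref{eq:null}.

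\medskip\noindent
\textbf{Step 4, measurable choice.} By (M3), there is a Borel function $\bar v(\xi,z)$ which is a version of the conditional mean for each $\xi$. The measure $\xi$ is carried by a graph exactly when $\int|x-\bar v(\xi,z)|\,d\xi=0$, which is a Borel condition. By \eqref{eq:selfgen}, Step~3 and (M2), there is a universally measurable map on $N$ selecting $(\xi,\sigma)\in\cE_N(h,x)$ with $\xi$ carried by a graph.

Let $w_*$ be a Borel selection of $N$, and put $w=w_*$ on histories of length one. Suppose that $w$ is a Borel selection of $N$ on $S^{n+1}$. Evaluated at $(h,w(h))$, the map above agrees with a Borel map $(\xi(h),\sigma(h))$ outside a Borel $\Lambda_n$-null set. On that null set, let $\sigma^i(h)$ be the Dirac mass at $a^i_1(h)$. Define $w(hz)=\bar v(\xi(h),z)$ when this point lies in $N(hz)$, and $w(hz)=w_*(hz)$ otherwise. Then \eqref{eq:bellman} holds $\Lambda_n$-a.e., and the induction continues. The bounds on $w$ follow from $N\subset N_0$. \qed

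\section{Proofs of the Sufficient Conditions}\label{app:suff}

\begin{proof}[Proof of Lemma~\ref{lem:suffS}]
Case (i) is case (ii) with $E^i_0$ reduced to a point. In case (ii), let $g^i(\mu,a^i)\in\cP(Y^i)$ be the law of $y'$. Let $r^i$ be the push-forward by $(y,e)\mapsto\Psi^i(\cdot,e)^{-1}(y)$; this map is continuous by compactness. In case (iii), let $g^i(\mu,a^i)$ be the law of $(y,\alpha)$, and let $r^i$ be the marginal on the recorded pair.

In both cases $g^i$ is continuous, and affine in $a^i$, and (S1) holds. Moreover $P(\mu,a)$ is a weakly continuous function of $(g^i(\mu,a^i))_i$. So (S3)(a) holds with dimension one.

The map $g^i(\mu,\cdot)$ is not constant. In case (iii) this is because there are two actions. In case (ii), take a dense sequence $(\phi_k)$ in the unit ball of $C(Y^i)$. For some $k$, the function $\alpha\mapsto\int\phi_k\,dp^i(\cdot\mid x,\alpha,\mu)$ is nonconstant for $x$ in a set of positive $\mu^i$-measure. A Borel maximizer and a Borel minimizer of it give different signals.

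Finally put $\ell^i(\rho)=\sum_k2^{-k}(\int\phi_k\,d\rho)^2$, using a dense sequence in the unit ball of $C(Y^i\times\fA^i)$ in case (iii). This function is continuous and strictly convex. Each $a^i$ is the endpoint of a segment on which $g^i(\mu,\cdot)$ is nonconstant. On that segment $\varphi^i(\mu,\cdot)$ is strictly convex, which gives (S2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suffT}]
The enforceable pairs $(\mu,\sigma)$ form a compact set, so $D^i<V^i-\kappa$ on it for some $\kappa>0$. At each $\mu$, an equilibrium $\sigma$ of the game $(Q^j_{V^j}(\mu,\cdot))_j$ is enforceable, because $L^j\le V^j$. Hence $L^i(\mu)\le D^i(\mu,\sigma)<V^i(\mu)-\kappa$.

Take $O^i=\Sigma^i$ and $W^i=V^i-\kappa$. Then $I^i=D^i-\gamma\kappa$. A pair satisfying the premise of (T) is enforceable, and so $I^i<D^i<W^i$ there.

For the last claim, suppose that the criterion fails along a sequence $\gamma_n\to0$, at enforceable pairs $(\mu_n,\sigma_n)$. Pass to a subsequence along which the pairs converge and the failing team $i$ is fixed. The functions $Q^j_{L^j}$ and $Q^j_{V^j}$ converge uniformly to $\hat f^j$. The limit pair is therefore a one-stage equilibrium in which team $i$ pays its one-stage minmax cost, a contradiction.
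\end{proof}

\section{Verification of the Assumptions for the Examples}\label{app:examples}

\textbf{Section~\ref{ex:circle}, Assumptions (C) and (S).} The system functions and costs are continuous, so (C) holds. Let $\rho\in\cP(\TT\times[0,1])$ be the law of the next state of team $i$ before $\eps^{0,i}$ is added. It is a continuous function of $(\mu,a^i)$, affine in $a^i$. The next mean field is $\rho$ rotated by $\eps^{0,i}$, so $P$ is a product. Let $R^i$ be the compact metrizable space of orbits under rotations, $r^i$ the orbit map, and $g^i$ the orbit of $\rho$. Then (S1) holds.

Choose $k\ne0$ such that the $k$-th Fourier coefficient of the law of $\eps^i$ is nonzero. Let $\hat\rho(k)$ be the $k$-th Fourier coefficient of the position marginal of $\rho$, and put $\ell^i=|\hat\rho(k)|^2$. This is rotation invariant. Maximizing or minimizing $\cos(2\pi k(y+b^i+u))$ over $u$, for each $y$, gives two different values of $\hat\rho(k)$. Strict convexity then yields (S2), as in Appendix~\ref{app:suff}.

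If $\hat\rho(k)\ne0$, only finitely many rotations fix $\rho$, so $P^i$ is atomless. If $a^i_n\to a^i$ within a fiber, then $\rho_n$ is $\rho$ rotated by some angle, and every limit point of these angles fixes $\rho$. The angles can thus be chosen to tend to $0$. Translation is continuous in $L^1(\TT)$, so $P^i(\mu,a^i_n)\to P^i(\mu,a^i)$ in total variation. This proves (S3)(b).

\medskip\noindent
\textbf{Section~\ref{ex:circle}, Assumption (T).} Let $V^i_0$ and $D^i_0$ refer to the model without the variable $s$, and put $\kappa'=(m-1)\kappa$. Nuisance levels can be changed without affecting positions or velocities. In the minmax problem team $i$ therefore takes $s=0$ and its opponents take $s=1$, which gives $V^i=V^i_0+\kappa'/(1-\gamma)$.

Take $O^j=\{\bar s(a^j)<1/4\}$, which is permitted, and $W^i=V^i_0+\frac{\kappa'}{2(1-\gamma)}$. On $\cK$, the expected nuisance cost $e=\kappa\sum_{j\ne i}\int\bar s\,d\sigma^j$ is at most $\kappa'/4$, and
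\[
I^i=D^i_0+e+\frac{\gamma\kappa'}{2(1-\gamma)},\qquad D^i=D^i_0+e+\frac{\gamma\kappa'}{1-\gamma}.
\]
Hence $I^i<D^i$ and $W^i-I^i\ge\kappa'/4$. Remark~\ref{rem:WL} completes the check.

\medskip\noindent
\textbf{Section~\ref{ex:resampling}.} Let $\rho$ be the joint law of the position after the step and of the step itself, with marginals $\rho_1,\rho_2$. The next mean field of team $i$ is $\mu'=(1-\beta)\rho+\beta\,\eps^{0,i}\otimes\rho_2$. So $P$ is a weakly continuous product. Condition (S1) holds with
\[
g^i=\bigl(\rho_2,\ (1-\beta)(\rho-\rho_1\otimes\rho_2)\bigr),\qquad r^i(\mu')=\bigl(\mu'_2,\ \mu'-\mu'_1\otimes\mu'_2\bigr).
\]
The function $\varphi^i=\rho_2(\{1\})$ is affine and nonconstant in $a^i$, which gives (S2). On a fiber, $\mu'$ is a fixed injective function of $\mu'_1=(1-\beta)\rho_1+\beta\eps^{0,i}$. The law of $\mu'_1$ is uniform on a translated simplex. It is atomless and depends continuously on $\rho_1$ in total variation. This gives (S3)(b).

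\end{document}
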